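\documentclass[twocolumn,10pt,prl,aps]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ch}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\op}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\doe}{I_{\mathrm{doe}}}
\newcommand{\Ex}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Covert Retrocausal Capacity of a Quantum Channel:\\ Signaling to the Past While Appearing Idle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast messages can be sent to the past through a noisy postselected closed timelike curve when a passive warden, who monitors its environment, must find it idle. We determine the asymptotic classical and quantum capacities for every finite-dimensional channel and every memoryless view of its environment. If the warden holds the whole environment, the classical capacity is the regularized Belavkin--Staszewski mutual information at the idle input plus the regularized Doeblin information. If the causal loop must also leave the odds of its own use unchanged, exactly the first term remains. For classical channels and inputs, this term is Shannon's mutual information. For a full-rank idle input, it exceeds the quantum mutual information precisely when the input--output state fails to commute with the product of its marginals, and it can exceed the entanglement-assisted capacity by an arbitrarily large amount.
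\end{abstract}

\maketitle

\textbf{\textit{Introduction}}---A closed timelike curve would let information arrive before it is sent. In the postselected model of such curves (P-CTCs), the journey is described by teleportation conditioned on one measurement outcome~\cite{lloyd}. Ji, Lloyd, and Wilde~\cite{JLW} recently developed a Shannon theory for this model. They represent a noisy P-CTC by a channel $\ch N$ whose output precedes its input, and they let the receiver pass a quantum memory forward to the sender. The resulting capacity is $I_{\max}(\ch N)+\doe^\infty(\ch N)$ bits, or half as many qubits, per use. The two terms are the max-information~\cite{KRS} and the regularized Doeblin information~\cite{GHNW}.

Hawking offered the absence of visitors from the future as evidence against time travel~\cite{hawking}. This presumes that a time machine in use looks different from one at rest. The optimal strategy of Ref.~\cite{JLW} gives a reason for doubt. Its message never enters the curve, which serves only to reweight two branches of a teleportation, and one of these branches almost never occurs. We therefore ask: \emph{how much can be sent to the past if someone monitoring the machine must find it idle?} For ordinary channels this is the problem of covert communication, where $n$ uses typically carry only $O(\sqrt n)$ bits unless the idle statistics can be imitated by a mixture of inputs~\cite{BGT,WWZ,bloch}. To our knowledge, the question has not been posed for P-CTCs.

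The answer is governed by the Belavkin--Staszewski (BS) relative entropy~\cite{BS}. This quantity and its R\'enyi family, the geometric divergences~\cite{matsumoto}, have served mainly as tools for upper bounds~\cite{FF}. Regula, Lami, Berta, and Tomamichel~\cite{RLBT} recently obtained BS quantities as the costs of several simulation tasks, including channel simulation, by measuring errors with maximal distance measures. Here the BS mutual information appears as a communication capacity. The dynamics is postselected, but errors are measured by the ordinary trace distance and fidelity.

\textbf{\textit{Monitored P-CTCs}}---All systems are finite dimensional. Let $\ch N_{A\to B}$ be a channel with linearly independent Kraus operators $N_i$, and let $U=\sum_iN_i\otimes\ket i_E$ be its dilation. When idle, the machine is fed a fixed state $\rho_A$ and leaves its environment in the state $\omega_E=\tr_B[U\rho U^\dagger]$. A warden receives $E$ through a channel $\ch T$. He may measure all uses jointly, but he sends nothing into the loop. The strongest warden has $\ch T=\mathrm{id}$, and a blind one has $\ch T=\tr$.

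Strategies are those of Ref.~\cite{JLW}. The receiver, in the past, applies a channel $\ch D_{B\to\hM L}$. The sender, in the future, applies a channel $\ch E_{ML\to A}$ to the message $M$ and the private memory $L$. With $\Phi$ the maximally entangled state, closing the loop gives
\begin{align}
\ch S[\psi_{RM}]=d_A^2\tr_{AA'}\bigl[\Phi_{AA'}\,\ch E[\psi\otimes\ch D[U\Phi_{AA'}U^\dagger]]\bigr].
\end{align}
We call $w=\tr\,\ch S[\psi]$ the \emph{weight}. The final state of $R\hM E$ is $\xi=\ch S[\psi]/w$.

The loop can give itself away in two ways. It can alter the environment, and it can alter probabilities. The idle machine has weight $1$. Hence a fair coin that chooses between idling and communicating selects communication with probability $w/(1+w)$. The coin stays fair only if $w=1$, which is the condition that no renormalization occurs~\cite{AGB}.

\textbf{\textit{Covert retrocausal capacity}}---A quantum message is any pure state $\psi_{RM}$. A classical message is a basis state $\op mm_M$, with $R$ trivial. A strategy is \emph{$(\varepsilon,\delta)$-covert} if, for every message, $w>0$ and
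\begin{align}
\tr[\psi_{R\hM}\xi_{R\hM}]&\ge1-\varepsilon,\\
\tfrac12\bigl\|\ch T[\xi_{RE}-\psi_R\otimes\omega_E]\bigr\|_1&\le\delta.
\end{align}
It is \emph{$(\varepsilon,\delta)$-undetectable} if, in addition, $w=1$ for every message. A warden who also sees the coin then finds it fair and almost independent of his share of the environment.

For $n$ uses, replace $\ch N,\rho,\ch T$ by their tensor powers and take the supremum of $\frac1n\log d_M$ over such strategies. The limits as $n\to\infty$ define $C_{\rm cov}$ and $C_{\rm und}$ for classical messages, and $Q_{\rm cov}$ and $Q_{\rm und}$ for quantum messages. Logarithms are base two.

\textbf{\textit{Main result}}---For a state $\theta$ of $E$, define
\begin{align}
\hI(\theta)&=\inf_{\sigma_B>0}\tr[\theta\log G_\sigma],\\
G_\sigma&=\sum_{i,j}\tr[N_j^\dagger\sigma^{-1}N_i]\op ij_E,\label{eq:G}
\end{align}
where $\sigma$ ranges over states. Let $\hI^\infty(\theta)=\lim_n\frac1n\hI(\theta^{\otimes n})$, with the right-hand side computed for $\ch N^{\otimes n}$, and put
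\begin{align}
I_*=\max\bigl\{\hI^\infty(\theta):\ch T[\theta]=\ch T[\omega]\bigr\}.\label{eq:Istar}
\end{align}
For all $\ch N,\rho,\ch T$ and all $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, the four limits exist and are given by
\begin{align}
C_{\rm und}&=2Q_{\rm und}=I_*,\label{eq:und}\\
C_{\rm cov}&=2Q_{\rm cov}=I_*+\doe^\infty(\ch N),\label{eq:cov}
\end{align}
where the last term may be infinite (Theorem~\ref{thm:capacity}). All proofs are in the Supplemental Material. We draw five conclusions.

First, a blind warden has $I_*=I_{\max}(\ch N)$, so Eq.~\eqref{eq:cov} contains the asymptotic capacity of a channel found in Ref.~\cite{JLW}. Its two terms turn out to play different roles. Monitoring the environment affects only the max-information, and forbidding renormalization removes only the Doeblin information. For instance, a classical channel carries $\doe(\ch N)$ bits per use while a warden who logs every input and output sees, with high probability, nothing but one idle symbol going in.

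Second, let $\ch T=\mathrm{id}$, as we do from now on, so that $I_*=\hI^\infty(\omega)$. Let $\rho_{RB}$ be the output of $\ch N$ on a purification of $\rho$. For $\rho>0$,
\begin{align}
\hI(\omega)=\inf_\sigma\widehat D(\rho_{RB}\|\rho_R\otimes\sigma_B),
\end{align}
where $\widehat D(\varrho\|\tau)=\tr[\varrho\log(\varrho^{1/2}\tau^{-1}\varrho^{1/2})]$. Thus \emph{the undetectable capacity is the regularized BS mutual information}, extended by continuity to singular $\rho$.

Third, this capacity is at least the mutual information $I(R;B)$, the rate of entanglement-assisted codes with input $\rho$~\cite{BSST}. Equality holds for classical channels and inputs, so that an undetectable classical loop does no better than an ordinary code. In general, for $\rho>0$,
\begin{align}
C_{\rm und}=I(R;B)\iff[\rho_{RB},\rho_R\otimes\rho_B]=0
\end{align}
(Theorem~\ref{thm:gap}). For two fixed states, the BS entropy is known to exceed the Umegaki relative entropy unless they commute~\cite{HM}. The new point is that the gap survives optimization over entangled $\sigma$ and regularization. There are channels whose entanglement-assisted capacity tends to zero while $C_{\rm und}$ diverges.

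Fourth, the geometric R\'enyi informations govern the exponents, when reliability and covertness are scored by one joint fidelity and $\ch N$ is not a replacement channel. Orders between $1$ and $2$ give the exact strong-converse exponent. Orders between $0$ and $1$, together with $\doe^\infty$, give the error exponent at high rates (Theorem~\ref{thm:exponents}).

Fifth, the advantage can depend on a nonzero tolerance. If the Choi operator has full rank and $\delta=0$, both classical capacities fall to $I(R;B)$ (Proposition~\ref{prop:exact}).

The regularization in $\hI^\infty$ is sometimes necessary, but it is controlled: an explicit $n$-copy expression, with no optimization, approximates it within $(d_B^2-1)\log(n+1)/n$. Section~\ref{sec:examples} gives closed forms for several channels.

\textbf{\textit{Optimal strategy}}---We start from the amplified probabilistic teleportation of Ref.~\cite{JLW}. The sender tries to teleport the message. He closes the loop with a channel $\ch K_0$ if the attempt succeeds and with $\ch K_1$ if it fails. Each choice multiplies its branch by a weight and leaves a record in the environment. This form remains optimal in the presence of a warden.

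The failure branch almost never occurs, so its record may be as conspicuous as we like. We can therefore give $\ch K_1$ the least possible weight, which accounts for the Doeblin term.

The new problem is to make the weight of $\ch K_0$ large while its record looks idle. We show that the unnormalized records $\Theta$ that a loop can leave are characterized, to exponential accuracy, by the single inequality $\tr[\Theta G_\sigma^{-1}]\le1$ for a universal state $\sigma$ of $B^n$. This constraint sees only the outcome distribution of the observable $\log G_\sigma$. Discarding its lower tail hardly disturbs $\omega^{\otimes n}$, and what remains can be given a weight exponential in the mean of $\log G_\sigma$. That mean is the BS information.

\textbf{\textit{Discussion}}---In the postselected model, an idle-looking machine is weak evidence that no message is arriving from the future. We have determined how much can be hidden from a passive warden, with and without renormalization. Several questions remain open: a closed form for $\hI^\infty$ when $\hI$ is not additive, the error exponent at low rates, and exact covertness when the Choi operator is singular. A warden who can sabotage the machine on seeing something suspicious would become part of the loop, and our results do not cover him.

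\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{secnumdepth}{3}

\begin{center}
\textbf{\large Supplemental Material: Covert Retrocausal Capacity of a Quantum Channel}
\end{center}

\section{Notation}

For positive semidefinite operators, let $F(X,Y)=\|\sqrt X\sqrt Y\|_1^2$. In each argument, $F$ is homogeneous of degree one, concave, and monotone. It does not decrease under measurements. For a projector $P$, we have $F(P\theta P,\theta)=\tr[P\theta]^2$. States obey $\frac12\|X-Y\|_1\le\sqrt{1-F(X,Y)}$. Powers and logarithms of singular operators are taken on their supports, and identity tensor factors are often omitted. A \emph{replacement channel} is one whose output does not depend on its input.

For an operator $K:B\to A$, write $\ket K=\sum_{x,y}\bra xK\ket y\,\ket x_A\ket y_B$. Define the injective map $V:E\to AB$ by $V\ket i=\ket{N_i^\dagger}$. Then $\bra iV^\dagger\ket K=\tr[KN_i]$. The operator $J=VV^\dagger$ is the complex conjugate of the unnormalized Choi operator of $\ch N$, and
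\begin{align}
\omega=V^\dagger(\rho\otimes\1_B)V.
\end{align}
The state $\varrho_{AB}=\rho^{1/2}J\rho^{1/2}$ has $\varrho_A=\rho$, and it is the complex conjugate of $\rho_{RB}$ for the canonical purification. Conjugation affects neither entropies nor commutation, so we work with $\varrho$.

An operator on $n$ copies is \emph{symmetric} if it is invariant under permutations of the copies. There is a universal state $\zeta_n=\int\sigma^{\otimes n}\,d\sigma$ of $B^n$ such that every symmetric state satisfies $\sigma_n\le v_n\zeta_n$, where $v_n=(n+1)^{d_B^2-1}$~\cite{CKR,HT}. In particular, $\zeta_n>0$ and $\zeta_{km}\le(v_m\zeta_m)^{\otimes k}$.

\section{Belavkin--Staszewski information}

\subsection{Definition and regularization}

For a state $\sigma>0$ of $B$, let $G_\sigma=V^\dagger(\1\otimes\sigma^{-1})V>0$. This is Eq.~\eqref{eq:G} with $\sigma$ transposed, which changes no infimum. Since $\sigma^{-1/2}VG_\sigma^{-1}V^\dagger\sigma^{-1/2}$ is a projector, $VG_\sigma^{-1}V^\dagger\le\1\otimes\sigma$. Consequently,
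\begin{align}
Y_{AB}\ge0,\quad\tr_AY\le\1_B\quad\Longrightarrow\quad\tr[V^\dagger YV\,G_\sigma^{-1}]\le1.\label{eq:key}
\end{align}
For a state $\theta$ of $E$ and $s\in[-1,1]$, define
\begin{align}
\hI_{1+s}(\theta)=\inf_{\sigma>0}\frac1s\log\tr[\theta G_\sigma^s],\label{eq:renyi}
\end{align}
where the objective is read as $\tr[\theta\log G_\sigma]$ at $s=0$. Thus $\hI_1=\hI$. Since $G_\sigma\le\lambda\1$ is equivalent to $J\le\lambda\1\otimes\sigma$, all these quantities are at most $I_{\max}(\ch N)$.

If $\rho>0$, polar decomposition gives $\rho^{1/2}V=\varrho^{1/2}S$, where $S$ is an isometry onto the support of $\varrho$. Then $\omega=S^\dagger\varrho S$ and $G_\sigma=S^\dagger\varrho^{1/2}(\rho\otimes\sigma)^{-1}\varrho^{1/2}S$. So for $\theta=\omega$, the objective in Eq.~\eqref{eq:renyi} is the geometric R\'enyi divergence $\widehat D_{1+s}(\varrho\|\rho\otimes\sigma)$, which is the BS relative entropy at $s=0$.

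Write $G_n$ for the operator $G_{\zeta_n}$ of the channel $\ch N^{\otimes n}$. It is symmetric, and
\begin{align}
G_{km}\ge(G_m/v_m)^{\otimes k}.\label{eq:block}
\end{align}
Let $X_n$ be the outcome of measuring $\log G_n$ in $\theta^{\otimes n}$. Put $u_n(s)=\frac1s\log\Ex\,2^{sX_n}$ and $u_n(0)=\Ex X_n$. The next lemma uses the universal-state method of Ref.~\cite{HT}; see Ref.~\cite{FFF} for general results on controlled regularization.

\begin{lemma}[Regularization]\label{lem:reg}
For $s\in[-1,1]$, the limit $\hI^\infty_{1+s}(\theta)=\lim_n\frac1n\hI_{1+s}(\theta^{\otimes n})$ exists and is at most $\hI_{1+s}(\theta)$. For every $n$,
\begin{align}
u_n(s)-\log v_n\le n\hI_{1+s}^\infty(\theta)\le u_n(s).\label{eq:sandwich}
\end{align}
The limit is jointly continuous in $(s,\theta)$ and nondecreasing in $s$. Moreover, $X_n/n\to\hI^\infty(\theta)$ in probability.
\end{lemma}

\begin{proof}
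The sequence $a_n=\hI_{1+s}(\theta^{\otimes n})$ is subadditive. Hence $\lim a_n/n=\inf a_n/n$, which gives both upper bounds.

The map $\sigma\mapsto G_\sigma^{-1}$ is operator concave, because
\begin{align}
\bra eG_\sigma^{-1}\ket e=\min\bigl\{\bra x\1\otimes\sigma\ket x:V^\dagger\ket x=\ket e\bigr\}.
\end{align}
Let $f(x)$ be $x^{-s}$, $\log x$, or $-x^{-s}$, according as $s<0$, $s=0$, or $s>0$. This function is operator monotone and operator concave, and the objective defining $a_n$ is a decreasing function of $\tr[\theta^{\otimes n}f(G_\sigma^{-1})]$. Symmetrizing $\sigma$ therefore does not increase the objective. For symmetric $\sigma$ we have $G_\sigma\ge G_n/v_n$, so $a_n\ge u_n(s)-\log v_n$. Likewise, Eq.~\eqref{eq:block} gives $u_{km}(s)\ge k(u_m(s)-\log v_m)$. Thus
\begin{align}
a_{km}\ge k(u_m(s)-\log v_m)-\log v_{km}.
\end{align}
Dividing by $k$ and letting $k\to\infty$ proves the lower bound.

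The functions $u_n/n$ are continuous in $(s,\theta)$ and nondecreasing in $s$, and they converge uniformly. Finally, for $0<s\le1$, Markov's inequality gives
\begin{align}
\Pr\{X_n\ge nx\}\le2^{s(u_n(s)-nx)},\qquad\Pr\{X_n\le nx\}\le2^{s(nx-u_n(-s))}.
\end{align}
Taking $s$ small and using continuity at $s=0$ proves the last assertion.
\end{proof}

\subsection{Comparison with the mutual information}

Let $\tau=\rho\otimes\varrho_B$ and $I=D(\varrho\|\tau)=I(R;B)$.

\begin{theorem}[Strict gap]\label{thm:gap}
For every channel and every $\rho$, we have $\hI^\infty(\omega)\ge I$. Equality implies $[\varrho,\tau]=0$. Conversely, if $\rho>0$ and $[\varrho,\tau]=0$, then equality holds.
\end{theorem}

We need lower bounds that survive regularization. We obtain them by complex interpolation, following its use for entropy inequalities in Refs.~\cite{wilde,SBT}. We then show that the natural interpolating family can be improved unless $\varrho$ and $\tau$ commute.

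\begin{lemma}[Additive lower bound]\label{lem:strip}
Let $y(z)$ be an entire function, bounded on the strip $0\le\mathrm{Re}\,z\le1$, whose values are operators from $AB$ to a fixed finite-dimensional space. Put $\phi(z)=y(z)V$. Suppose that $\phi(0)^\dagger\phi(0)=\theta$, that $c=2\tr[\phi(0)^\dagger\phi'(0)]$ is real, and that $\tr_A[y(1+it)^\dagger y(1+it)]\le\1_B$ for all real $t$. Then
\begin{align}
\hI^\infty(\theta)\ln2\ge c+\int_{\mathbb R}\gamma(t)\bigl(1-\|\phi(it)\|_2^2\bigr)dt,\qquad\gamma(t)=\frac{\pi}{4\sinh^2(\pi t/2)}.
\end{align}
\end{lemma}

\begin{proof}
Since $c$ is real, $\|\phi(it)\|_2^2=1+O(t^2)$, and the integral converges absolutely. Let $f(z)=\phi(z)^{\otimes n}G_n^{-z/2}$. By Eq.~\eqref{eq:key} for $\ch N^{\otimes n}$, we have $\|f(1+it)\|_2\le1$. On the other edge of the strip,
\begin{align}
\ln\|f(it)\|_2^2=n\ln\|\phi(it)\|_2^2\le n\bigl(\|\phi(it)\|_2^2-1\bigr).
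\end{align}
The function $\ln\|f\|_2^2$ is subharmonic and bounded above. It is therefore at most the Poisson integral of its boundary values~\cite{hirschman}: for $0<x<1$,
\begin{align}
\ln\|f(x)\|_2^2\le n\int_{\mathbb R}\frac{\sin\pi x}{2(\cosh\pi t-\cos\pi x)}\bigl(\|\phi(it)\|_2^2-1\bigr)dt.
\end{align}
Divide by $x$ and let $x\downarrow0$. Since $\|f(0)\|_2=1$, the left-hand side tends to $nc-u_n(0)\ln2$. The kernel divided by $x$ is bounded by $\gamma(t)$ and converges to it, so dominated convergence applies on the right. Now divide by $n$ and use Eq.~\eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $y(z)=\varrho^{z/2}\tau^{-z/2}\rho^{1/2}$. The range of $\rho^{1/2}V$ is $\mathrm{supp}\,\varrho\subseteq\mathrm{supp}\,\tau$, so $\phi(0)=\rho^{1/2}V$. Hence $\phi(0)^\dagger\phi(0)=\omega$, $\phi(0)\phi(0)^\dagger=\varrho$, and $c=I\ln2$. Moreover,
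\begin{align}
y(1+it)^\dagger y(1+it)=\bigl(\rho^{it/2}\otimes\varrho_B^{(-1+it)/2}\bigr)\varrho\bigl(\rho^{-it/2}\otimes\varrho_B^{(-1-it)/2}\bigr),
\end{align}
whose partial trace over $A$ is the support projector of $\varrho_B$. As $\|\phi(it)\|_2\le1$, Lemma~\ref{lem:strip} gives $\hI^\infty(\omega)\ge I$.

Suppose that equality holds. Then $\|\phi(it)\|_2=1$ for all $t$. This means that every $\tau^{it}$ maps $\mathrm{supp}\,\varrho$ into itself, so $\tau$ commutes with the support projector of $\varrho$.

Fix a Hermitian operator $H$ on $AB$ and a number $\kappa>0$. For real $\eta$, define
\begin{align}
y_\eta(z)=e^{\eta h(z)H}y(z),\qquad h(z)=i\sin^2(\pi z/2)\,e^{\kappa(z-1)^2}.
\end{align}
The function $h$ is bounded on the strip, vanishes to second order at $0$, and is imaginary on $\mathrm{Re}\,z=1$. So $y_\eta$ satisfies the hypotheses of Lemma~\ref{lem:strip} with the same $\theta$ and $c$. It follows that
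\begin{align}
\ell(\eta)=\int\gamma(t)\bigl(1-\|e^{\eta h(it)H}\phi(it)\|_2^2\bigr)dt\le0=\ell(0)
\end{align}
for all $\eta$. Since $\gamma(t)h(it)=-\frac{i\pi}4e^{\kappa(it-1)^2}$ is integrable, we may differentiate under the integral. Let $g(z)=\tr[\phi(-\bar z)^\dagger H\phi(z)]$. This function is entire, bounded on the strip, and real on the imaginary axis. We obtain
\begin{align}
0=\ell'(0)=\frac\pi2\,\mathrm{Re}\Bigl[i\int e^{\kappa(it-1)^2}g(it)\,dt\Bigr]=-\frac\pi2\int e^{-\kappa t^2}\,\mathrm{Im}\,g(1+it)\,dt,
\end{align}
where the last step shifts the contour to $\mathrm{Re}\,z=1$. Multiplying by $\sqrt\kappa$ and letting $\kappa\to\infty$ shows that $g(1)$ is real. This holds for every Hermitian $H$, so
\begin{align}
\phi(1)\phi(-1)^\dagger=\varrho^{1/2}\tau^{-1/2}\varrho\,\tau^{1/2}\varrho^{-1/2}
\end{align}
is Hermitian.

Restrict to $\mathrm{supp}\,\varrho$, where both $\varrho$ and $\tau$ are invertible. Hermiticity reads $\varrho\tau^{-1/2}\varrho\tau^{1/2}=\tau^{1/2}\varrho\tau^{-1/2}\varrho$. Multiplying on both sides by $\tau^{-1/2}$ shows that $\varrho$ commutes with $\tau^{-1/2}\varrho\tau^{-1/2}$. It then commutes with $(\varrho^{1/2}\tau^{-1/2}\varrho^{1/2})^2$, hence with the positive square root of this operator, and hence with $\tau^{-1/2}$. Therefore $[\varrho,\tau]=0$.

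Conversely, let $\rho>0$ and $[\varrho,\tau]=0$. Then $\hI^\infty(\omega)\le\hI(\omega)\le\widehat D(\varrho\|\tau)=I$. If $\varrho_B$ is singular, the middle inequality follows by giving $\sigma$ a vanishing weight on its kernel.
\end{proof}

\section{Loops and their records}

Let $\ch K_{B\to A}$ be a channel with Kraus operators $K_a$ and Choi operator $Y=\sum_a\op{K_a}{K_a}$, so that $\tr_AY=\1_B$. Since $d_A\bra\Phi K_aN_i\otimes\1\ket\Phi=\tr[K_aN_i]$, closing the loop with $\ch K$ leaves the unnormalized environment state
\begin{align}
\Omega(\ch K)=d_A^2\tr_{AA'}\bigl[\Phi\,\ch K[U\Phi U^\dagger]\bigr]=V^\dagger YV.
\end{align}
We call this the \emph{record} of $\ch K$, and its trace the weight $w(\ch K)$. The idle channel, $Y=\rho\otimes\1$, has record $\omega$.

By Refs.~\cite{KRS,GHNW}, as stated in Ref.~\cite[Lemma~1]{JLW}, the weights of channels fill the interval
\begin{align}
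\bigl[2^{-\doe(\ch N)},\,2^{I_{\max}(\ch N)}\bigr].\label{eq:interval}
\end{align}
The max-information is additive. The Doeblin information is superadditive, so $\doe^\infty(\ch N)$ is both the limit and the supremum of $\frac1n\doe(\ch N^{\otimes n})$. Both informations are positive unless $\ch N$ is a replacement channel. Indeed, the weight $\tr[JY]$ equals $1$ at the relative interior point $Y=\1/d_A$. If this value is extremal, the weight is constant, which forces $J=\1\otimes\sigma$.

Equation~\eqref{eq:key} says that every record obeys $\tr[\Omega G_\sigma^{-1}]\le1$. For many uses, one such inequality is almost sufficient.

\begin{lemma}[Attainable records]\label{lem:records}
Let $\Theta\ge0$ be a symmetric operator on $E^n$ with $\tr[\Theta G_n^{-1}]\le1/v_n$. Then some channel $\ch K_{B^n\to A^n}$ has $\Theta\le\Omega(\ch K)\le\Theta+\omega^{\otimes n}$.
\end{lemma}

\begin{proof}
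Write $V$ for $V^{\otimes n}$, and set $Y=\zeta_n^{-1}VG_n^{-1}\Theta G_n^{-1}V^\dagger\zeta_n^{-1}\ge0$. Then $V^\dagger YV=\Theta$. The marginal $Y_B=\tr_{A^n}Y$ is symmetric and satisfies $\tr[Y_B\zeta_n]=\tr[\Theta G_n^{-1}]$. The normalized projector onto its top eigenspace is a symmetric state, so $\|Y_B\|_\infty\le v_n\tr[Y_B\zeta_n]\le1$. Therefore $Y+\rho^{\otimes n}\otimes(\1-Y_B)$ is the Choi operator of a channel. The added term contributes a record between $0$ and $\omega^{\otimes n}$.
\end{proof}

We next reduce all strategies to pairs of loops. Let $d_M\ge2$. Define the \emph{size} of a strategy as $\mu=d_M$ for classical messages and $\mu=d_M^2$ for quantum messages. For channels $\ch K_0,\ch K_1$ from $B$ to $A$, put
\begin{align}
\Omega_0=\frac1\mu\Omega(\ch K_0),\qquad\Omega_1=\Bigl(1-\frac1\mu\Bigr)\Omega(\ch K_1),\qquad\Omega=\Omega_0+\Omega_1,\qquad w=\tr\,\Omega.
\end{align}

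\begin{lemma}[One-shot characterization]\label{lem:normal}
An $(\varepsilon,\delta)$-covert strategy of size $\mu$ exists if and only if there are channels $\ch K_0,\ch K_1$ with
\begin{align}
w>0,\qquad\tr\,\Omega_1\le\varepsilon w,\qquad\tfrac12\|\ch T[\Omega-w\omega]\|_1\le\delta w.\label{eq:normal}
\end{align}
An undetectable one exists if and only if this is possible with $w=1$. Furthermore, the supremum of $\inf_\psi F(\ch S[\psi],\psi\otimes\omega)$ over unit-weight strategies of size $\mu$ equals the maximum of $F(\Omega_0,\omega)$ subject to $w=1$.
\end{lemma}

\begin{proof}
Given $\ch K_0$ and $\ch K_1$, use the strategies of Ref.~\cite{JLW}. The receiver prepares $\hM$ maximally entangled with part of the memory, or perfectly correlated with it for classical messages, and she also stores $B$. The sender tests $M$ and that part of the memory with the projector $\Phi$, or for equality. He applies $\ch K_0$ to $B$ if the test passes and $\ch K_1$ otherwise. For every message,
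\begin{align}
\ch S[\psi]=\frac{\psi_{R\hM}}\mu\otimes\Omega(\ch K_0)+\Bigl(\psi_R\otimes\frac{\1_{\hM}}{d_M}-\frac{\psi_{R\hM}}\mu\Bigr)\otimes\Omega(\ch K_1).
\end{align}
The operator in parentheses is positive, being the state left by the failed test. Thus $\tr_{\hM}\ch S[\psi]=\psi_R\otimes\Omega$ and $\bra\psi\ch S[\psi]\ket\psi\ge\Omega_0$.

Conversely, take any strategy. For quantum messages let $\psi=\Phi_{RM}$. For classical messages, average what follows uniformly over $m$. Consider the completely positive maps
\begin{align}
X_B\mapsto\tr_{R\hM}\bigl[\psi_{R\hM}\,\ch E[\psi\otimes\ch D[X]]\bigr],\qquad X_B\mapsto\tr_{R\hM}\bigl[(\1-\psi_{R\hM})\,\ch E[\psi\otimes\ch D[X]]\bigr].
\end{align}
As $\ch E$ preserves the trace, the first output has trace $\tr[\psi_{R\hM}(\psi_R\otimes\tr_L\ch D[X])]=\tr[X]/\mu$. The two maps are therefore $\ch K_0/\mu$ and $(1-1/\mu)\ch K_1$ for some channels $\ch K_0,\ch K_1$. For these, $\Omega_0=\bra\psi\ch S[\psi]\ket\psi$ and $\Omega=\tr_{R\hM}\ch S[\psi]$. The conditions in Eq.~\eqref{eq:normal} are preserved by the averaging.

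The last assertion follows from these two constructions, the identity $F(X,\psi\otimes\omega)=F(\bra\psi X\ket\psi,\omega)$, and the monotonicity and concavity of $F$.
\end{proof}

\section{Covert retrocausal capacity}

\begin{theorem}[Asymptotic capacities]\label{thm:capacity}
For all channels $\ch N$ and $\ch T$, all states $\rho$, and all $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$,
\begin{align}
C_{\rm und}=2Q_{\rm und}=I_*,\qquad C_{\rm cov}=2Q_{\rm cov}=I_*+\doe^\infty(\ch N),
\end{align}
where $I_*$ is defined in Eq.~\eqref{eq:Istar}.
\end{theorem}

Let $\mathcal A$ be the compact set of states $\theta$ with $\ch T[\theta]=\ch T[\omega]$. By Lemma~\ref{lem:reg} and Theorem~\ref{thm:gap}, the maximum defining $I_*$ is attained, and $0\le I_*\le I_{\max}(\ch N)$. It suffices to determine the growth rate of $\mu$. We begin with the converse.

\subsection{Converse bound}

\begin{proposition}\label{prop:converse}
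If $\varepsilon+\delta<1$, then every sequence of pairs satisfying Eq.~\eqref{eq:normal} for $n$ uses obeys $\limsup_n\frac1n\log(\mu w)\le I_*$.
\end{proposition}

\begin{proof}
Symmetrizing both Choi operators preserves $w$ and Eq.~\eqref{eq:normal}, so we may assume that $\xi_n=\Omega/w$ is symmetric. Pass to a subsequence that attains the limit superior and along which, for every $l$, the marginal of $\xi_n$ on $l$ copies converges. By the quantum de Finetti theorem, the limits are $\int\theta^{\otimes l}d\nu(\theta)$ for one probability measure $\nu$.

Fix a measurement of $E^m$ with finitely many outcomes, and apply it to $k=\lfloor n/m\rfloor$ disjoint blocks of $\xi_n$. The empirical distribution of the outcomes converges in law to the outcome distribution of $\theta^{\otimes m}$, with $\theta$ drawn from $\nu$. This holds because each moment of degree $l$ is, up to $O(1/k)$, an expectation in the marginal on $lm$ copies. We use this fact twice.

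First take $m=1$, and apply $\ch T$ followed by an informationally complete measurement. For $\omega^{\otimes n}$, the empirical distribution concentrates at a point. By covertness, for $\xi_n$ it lies in any given closed ball around that point with probability at least $1-\delta-o(1)$. Letting $n\to\infty$ and then shrinking the ball gives $\nu(\mathcal A)\ge1-\delta$.

Next fix any $m$ and measure $\log G_m$. For $\theta\in\mathcal A$, its mean is at most $mI_*+\log v_m$ by Eq.~\eqref{eq:sandwich}. Put $x=mI_*+\log v_m+1$, and let $P$ project onto the outcomes whose average over the $k$ blocks is less than $x$. Then $\tr[P\xi_n]\ge1-\delta-o(1)$.

Let $\sigma$ be $\zeta_m^{\otimes k}$ on the blocks and maximally mixed on the remaining copies, of which there are fewer than $m$. Then $P\le b\,2^{kx}G_\sigma^{-1}$ for a constant $b$ independent of $n$. By Eqs.~\eqref{eq:key} and \eqref{eq:normal},
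\begin{align}
w\,(1-\delta-o(1))\le\tr[P\Omega_0]+\tr\,\Omega_1\le\frac{b\,2^{kx}}\mu+\varepsilon w.
\end{align}
Hence $\limsup_n\frac1n\log(\mu w)\le x/m$. Now let $m\to\infty$.
\end{proof}

Undetectable strategies have $w=1$. In general $\Omega$ is a mixture of two records, so $w\ge2^{-n\doe^\infty(\ch N)}$. This proves both upper bounds in Theorem~\ref{thm:capacity}.

\subsection{Achievability}

\begin{proposition}[A heavy loop with a prescribed record]\label{prop:heavy}
Fix a state $\theta$ of $E$, a number $\mu\ge2$, and a real number $x$. Suppose that
\begin{align}
t=\Pr\{X_n\le x\}\le\frac12,\qquad\Ex\bigl[2^{-X_n}1_{\{X_n>x\}}\bigr]\le\frac1{2\mu v_n}.\label{eq:heavy}
\end{align}
Then for every $w_0\in[1,\mu]$, there is a channel of weight $w_0$ whose normalized record is a mixture of $\omega^{\otimes n}$ and a state $\chi$ with $F(\chi,\theta^{\otimes n})\ge1-t-1/\mu$.
\end{proposition}

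\begin{proof}
Let $P$ project onto $G_n>2^x$, and let $\Theta=\mu P\theta^{\otimes n}P/(1-t)$. This operator is symmetric and has trace $\mu$. By Eq.~\eqref{eq:heavy}, $\tr[\Theta G_n^{-1}]\le1/v_n$. Lemma~\ref{lem:records} supplies a channel with weight in $[\mu,\mu+1]$ whose normalized record $\chi$ satisfies
\begin{align}
F(\chi,\theta^{\otimes n})\ge\frac{F(\Theta,\theta^{\otimes n})}{\mu+1}=\frac{\mu(1-t)}{\mu+1}\ge1-t-\frac1\mu.
\end{align}
Mixing this channel with the idle one produces every weight in $[1,\mu]$.
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:capacity}]
Rate zero is achieved by idling. We may therefore assume that $\ch N$ is not a replacement channel. Fix $\theta\in\mathcal A$ attaining $I_*$.

Let $0<r<r'<I_*$, and let $\mu$ be the least possible size that is at least $2^{nr}$. Then $\mu\le4\cdot2^{nr}$. With $x=nr'$, Lemma~\ref{lem:reg} gives $t\to0$, and Eq.~\eqref{eq:heavy} holds for large $n$. Since $\theta\in\mathcal A$, the channel $\ch K_0$ of Proposition~\ref{prop:heavy} satisfies
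\begin{align}
\tfrac12\bigl\|\ch T^{\otimes n}[\Omega(\ch K_0)/w_0-\omega^{\otimes n}]\bigr\|_1\le\sqrt{t+1/\mu}\to0.\label{eq:looksidle}
\end{align}

For an undetectable strategy, let $\ch K_1$ have the minimum weight $w_1=2^{-\doe(\ch N^{\otimes n})}$, which tends to zero. Choose
\begin{align}
w_0=\mu-(\mu-1)w_1\in[1,\mu].\label{eq:balance}
\end{align}
Then $w=1$ exactly and $\tr\,\Omega_1\le w_1$. By Eq.~\eqref{eq:looksidle}, Eq.~\eqref{eq:normal} holds for large $n$.

For a covert strategy, choose $w_0=2^{nr}$ instead. If $I_*=0$, take $r=0$ and let $\ch K_0$ be idle. Fix $0<r_1<\doe^\infty(\ch N)$. For large $n$, Eq.~\eqref{eq:interval} provides $\ch K_1$ of weight $2^{-nr_1}$. Use this pair with the least possible size that is at least $2^{n(r+r_1)}/n$. Then $\tr\,\Omega_1/\tr\,\Omega_0\le4/n$, so Eq.~\eqref{eq:normal} again holds for large $n$. Letting $r$ and $r_1$ approach their upper limits completes the proof.
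\end{proof}

\begin{remark}[Blind warden]
If $\ch T=\tr$, the record is unconstrained. The weight in Eq.~\eqref{eq:balance} is then available whenever $\mu\le2^{nI_{\max}(\ch N)}$. Hence $C_{\rm und}\ge I_{\max}(\ch N)$, and so $I_*=I_{\max}(\ch N)$.
\end{remark}

\subsection{Error exponent and strong-converse exponent}

In this subsection, $\ch T=\mathrm{id}$ and $\theta=\omega$, and we omit the argument of $\hI^\infty_\alpha$. Fix $r>0$, and let $\mu$ be the least possible size that is at least $2^{nr}$. Thus $r$ is the rate in bits, or twice the rate in qubits. Let $F_n$ be the best worst-case joint fidelity of a unit-weight strategy for $n$ uses, as in Lemma~\ref{lem:normal}. A strategy with joint fidelity $1-\eta$ is $(\eta,\sqrt\eta)$-undetectable. Define
\begin{align}
E_{\rm sp}(r)=\sup_{0<\alpha<1}\frac{1-\alpha}\alpha\bigl(\hI_\alpha^\infty-r\bigr).
\end{align}

\begin{theorem}[Exponents]\label{thm:exponents}
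Suppose that $\ch N$ is not a replacement channel. For every $r>0$,
\begin{align}
\lim_{n\to\infty}-\frac1n\log F_n=\max_{1\le\alpha\le2}(\alpha-1)\bigl(r-\hI_\alpha^\infty\bigr).\label{eq:sc}
\end{align}
If $0<r<\hI^\infty$ and $r\ne\hI_0^\infty$, then every limit point $e$ of $-\frac1n\log(1-F_n)$ satisfies
\begin{align}
\min\{E_{\rm sp}(r),\doe^\infty(\ch N),r\}\le e\le\min\{E_{\rm sp}(r),\doe^\infty(\ch N)\}.\label{eq:ee}
\end{align}
In particular, these bounds coincide whenever $E_{\rm sp}(r)\le r$.
\end{theorem}

\begin{proof}
\emph{Converse part of Eq.~\eqref{eq:sc}.} Measure $\log G_n$, and let $p(x)$ and $q(x)$ be the outcome weights in $\omega^{\otimes n}$ and $\Omega_0$. We have $\sum q(x)\le1$, and Eq.~\eqref{eq:key} gives $\sum q(x)\mu2^{-x}\le1$. By H\"older's inequality, $\sum q(x)(\mu2^{-x})^s\le1$ for $s\in[0,1]$. The Cauchy--Schwarz inequality now gives
\begin{align}
F(\Omega_0,\omega^{\otimes n})\le\Bigl(\sum_x\sqrt{p(x)q(x)}\Bigr)^2\le\sum_xp(x)(2^x/\mu)^s\le2^{s(u_n(s)-nr)}.
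\end{align}
Apply Eq.~\eqref{eq:sandwich}.

\emph{Direct part of Eq.~\eqref{eq:sc}.} Fix $m$ and let $k=\lfloor n/m\rfloor$. The channel $\ch K_0$ will idle on the last $n-km$ uses. Let $p$ be the law of $X_m$, and let $q$ be a distribution on its support with mean $\bar q$. Measure $\log G_m$ on each block, and let $P$ project onto a type class whose type tends to $q$. Then $t=\tr[P\omega^{\otimes km}]=2^{-kD(q\|p)+o(k)}$. On the range of $P$, the operator $(G_m/v_m)^{\otimes k}$ equals a scalar $\lambda=2^{k(\bar q-\log v_m)+o(k)}$.

Put $a=\min\{\lambda/v_{km},\mu/4\}$, and let $\Theta$ be the symmetrization of $aP\omega^{\otimes km}P/t$. By Eq.~\eqref{eq:block} and the symmetry of $G_{km}$, we have $\tr[\Theta G_{km}^{-1}]\le1/v_{km}$. By concavity, $F(\Theta,\omega^{\otimes km})\ge at$. Lemma~\ref{lem:records} gives a channel $\ch K_0$ of weight $w_0\le\mu/4+1$. Unit total weight requires $w(\ch K_1)=(\mu-w_0)/(\mu-1)\in[\frac12,2]$, which Eq.~\eqref{eq:interval} allows for large $n$. Hence $F_n\ge at/\mu$, and
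\begin{align}
\limsup_n-\frac mn\log F_n&\le\min_q\max_{0\le s\le1}\bigl\{D(q\|p)+s(mr+\log v_m-\bar q)\bigr\}\\
&=\max_{0\le s\le1}s\bigl(mr+\log v_m-u_m(s)\bigr).
\end{align}
The equality uses the minimax theorem and the identity $\min_q\{D(q\|p)-s\bar q\}=-su_m(s)$. Divide by $m$ and let $m\to\infty$.

\emph{Lower bound in Eq.~\eqref{eq:ee}.} Take $s\in(0,1)$ with $\hI_{1-s}^\infty>r$, and put $\Lambda=\Ex\,2^{-sX_n}\le2^{-sn\hI_{1-s}^\infty}$. Define $x$ by $2^{-(1-s)x}\Lambda=1/(2\mu v_n)$. The second condition in Eq.~\eqref{eq:heavy} then holds, and
\begin{align}
t\le2^{sx}\Lambda=(2\mu v_n)^{\frac s{1-s}}\Lambda^{\frac1{1-s}}\le2^{-n\frac s{1-s}(\hI_{1-s}^\infty-r)+o(n)}.
\end{align}
With the weights of Eq.~\eqref{eq:balance}, Proposition~\ref{prop:heavy} gives $F_n\ge(1-w_1)(1-t-1/\mu)$. Thus $1-F_n\le w_1+t+1/\mu$, and it remains to optimize $s$.

\emph{Upper bound in Eq.~\eqref{eq:ee}.} Since $F(\Omega_0,\omega^{\otimes n})\le\tr\,\Omega_0=1-\tr\,\Omega_1$, we have $1-F_n\ge\frac12\,2^{-n\doe^\infty(\ch N)}$. If $r<\hI_0^\infty$, then $E_{\rm sp}(r)=\infty$ and we are done.

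Let $r>\hI_0^\infty$. For large $m$, we have $\min_q\{D(q\|p)+\bar q\}=u_m(-1)<mr$. Fix such an $m$ and a distribution $q$ with $D(q\|p)+\bar q<mr$. Pad the strategy with idle uses to make $k=\lceil n/m\rceil$ blocks, and define $P$ and $t$ as in the direct part above. Equation~\eqref{eq:key} with $\sigma=\zeta_m^{\otimes k}$ gives
\begin{align}
t'=\tr[P\Omega_0]\le2^{k\bar q+o(k)}/\mu\le t/4
\end{align}
for large $n$. Measuring $P$, we find
\begin{align}
\sqrt{F_n}\le\sqrt{tt'}+\sqrt{(1-t)(1-t')}\le1-\tfrac12\bigl(\sqrt t-\sqrt{t'}\bigr)^2\le1-t/8.
\end{align}
Therefore $me\le D(q\|p)$. The constraint on $q$ is convex and strictly feasible, so Lagrange duality applies. With multiplier $s/(1-s)$, the infimum of $D(q\|p)$ equals
\begin{align}
\sup_{0\le s<1}\frac s{1-s}\bigl(u_m(-s)-mr\bigr)\le mE_{\rm sp}\Bigl(r-\frac{\log v_m}m\Bigr).
\end{align}
On $(\hI_0^\infty,\infty)$, the function $E_{\rm sp}$ is convex, and it is finite because $\hI_\alpha^\infty$ is continuous at $\alpha=0$. It is thus continuous at $r$, and we may let $m\to\infty$.
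\end{proof}

\subsection{Exact covertness}

When the Choi operator has full rank, the record determines the loop. Exact covertness then reduces to nonsignaling coding, and we use the known relation between such codes and hypothesis tests~\cite{MW,LM}.

\begin{proposition}\label{prop:exact}
Let $\ch T=\mathrm{id}$, $J>0$, $\delta=0$, and $0<\varepsilon<1$. Then $C_{\rm cov}=C_{\rm und}=2Q_{\rm cov}=2Q_{\rm und}=I(R;B)$.
\end{proposition}

\begin{proof}
Write $\rho_n=\rho^{\otimes n}$, and let $Y_0,Y_1$ be the Choi operators of $\ch K_0,\ch K_1$. As $V$ is invertible, $\Omega=w\omega^{\otimes n}$ means that $Y_0/\mu+(1-1/\mu)Y_1=w\rho_n\otimes\1$. Tracing over $A^n$ gives $w=1$. Hence $Y_0/\mu=\sqrt{\rho_n}\,T\sqrt{\rho_n}$ for some $0\le T\le\1$. This test has $\tr[T\varrho^{\otimes n}]\ge1-\varepsilon$ and $\tr[T\tau^{\otimes n}]=1/\mu$. By the strong converse to the quantum Stein lemma~\cite{ON}, $\limsup_n\frac1n\log\mu\le D(\varrho\|\tau)=I$.

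If $\mu$ grows at a positive rate below $I$, there are tests $T$ with $\tr[T\varrho^{\otimes n}]\to1$ and $\tr[T(\rho_n\otimes\sigma)]\le1/\mu$ for every state $\sigma$ of $B^n$~\cite{HT}. Then $Z=\tr_{A^n}[\sqrt{\rho_n}\,T\sqrt{\rho_n}]\le\1/\mu$. Set
\begin{align}
T'=\Bigl(1-\frac1\mu\Bigr)(T-\1\otimes Z)+\frac{\1}\mu,\qquad Y_0=\mu\sqrt{\rho_n}\,T'\sqrt{\rho_n},\qquad Y_1=\frac\mu{\mu-1}\sqrt{\rho_n}\,(\1-T')\sqrt{\rho_n}.
\end{align}
We have $(1-1/\mu)T\le T'\le\1$, and both $Y_0$ and $Y_1$ are Choi operators of channels. They give $\Omega=\omega^{\otimes n}$ and $\tr\,\Omega_0\to1$.
\end{proof}

\section{Examples}\label{sec:examples}

The following test removes the regularization. It is a counterpart of the single-copy additivity criterion of Beigi, Rubboli, and Tomamichel~\cite{BRT}.

\begin{lemma}\label{lem:single}
Let $\sigma>0$ be a real state. Suppose that $\theta$ and $G_\sigma$ are diagonal, with entries $\theta_i$ and $g_i$, and that $\sum_i(\theta_i/g_i)N_iN_i^\dagger=\sigma^2$. Then $\hI^\infty(\theta)=\sum_i\theta_i\log g_i$.
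\end{lemma}

\begin{proof}
The upper bound is immediate. For the lower bound, apply Lemma~\ref{lem:strip} to $y(z)=\theta^{1/2}G_\sigma^{z/2-1}V^\dagger\sigma^{-1}$. Then $\phi(z)=\theta^{1/2}G_\sigma^{z/2}$, and $\tr_A[y(1+it)^\dagger y(1+it)]=\sigma^{-1}\sum_i(\theta_i/g_i)(N_iN_i^\dagger)^T\sigma^{-1}=\1$.
\end{proof}

\subsection{Classical channels}

Let $W(y|x)$ be a classical channel in which every output can occur. Take the Kraus operators $\sqrt{W(y|x)}\op yx$ with $W(y|x)>0$, so that $E$ holds both $x$ and $y$. If $\theta$ is diagonal with distribution $q$, then Lemma~\ref{lem:single} with $\sigma=q_Y$, together with continuity, gives
\begin{align}
\hI^\infty(\theta)=\sum_{x,y}q(x,y)\log\frac{W(y|x)}{q_Y(y)}.\label{eq:classical}
\end{align}
For a diagonal idle input and $\ch T=\mathrm{id}$, the additivity of the classical Doeblin information~\cite{GHNW} yields
\begin{align}
C_{\rm und}=I(X;Y),\qquad C_{\rm cov}=I(X;Y)-\log\sum_y\min_xW(y|x).
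\end{align}
For any $\theta$ with diagonal $q$, diagonal choices of $\sigma$ show that Eq.~\eqref{eq:classical} is an upper bound on $\hI^\infty(\theta)$. So diagonal $\theta$ suffice whenever $\ch T$ begins by measuring $(x,y)$. For example, a warden who watches only the exit, where the idle distribution is $p_Y$, has $I_*=\sum_yp_Y(y)\log[\max_xW(y|x)/p_Y(y)]$.

In the remaining examples, $\ch T=\mathrm{id}$.

\subsection{Erasure channels}

Let the input dimension be $d$ and the erasure probability be $p\in(0,1)$. As Kraus operators, take $\sqrt{1-p}$ times the embedding of $A$ into $B$, and $\sqrt p\op ex$ for an eigenbasis $\{\ket x\}$ of $\rho$. Lemma~\ref{lem:single} applies with $\sigma=(1-p)\1/d\oplus p$. The corresponding entries of $G_\sigma$ are $d^2$ and $1$. Since $\doe^\infty=-\log p$~\cite{JLW}, every idle input gives
\begin{align}
C_{\rm und}=2(1-p)\log d,\qquad C_{\rm cov}=2(1-p)\log d-\log p.
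\end{align}
This holds even for a pure idle input, although the warden then receives every erased system and checks it against a known pure state.

\subsection{Amplitude-damping channels}

Let $N_0=\op00+\sqrt{1-p}\op11$ and $N_1=\sqrt p\op01$, with $p\in(0,1)$ and $\rho=\op00$. Lemma~\ref{lem:single} applies with $\sigma=N_0/\tr N_0$ and gives
\begin{align}
C_{\rm und}=2\log\bigl(1+\sqrt{1-p}\bigr).
\end{align}
This equals $I_{\max}(\ch N)$~\cite{JLW}. The entire retrocausal capacity is thus available covertly, although $I(R;B)=0$.

\subsection{Pure-state channels}

Let $N_x=\op{\varphi_x}x$ for $0\le x<d$, where $\ket{\varphi_x}=\sum_{j=0}^{d-1}\sqrt{\lambda_j}\,e^{2\pi ijx/d}\ket j$ and $\lambda$ is a positive probability vector. Let $\rho=\1/d$. Lemma~\ref{lem:single} applies with $\sigma$ proportional to $\mathrm{diag}(\sqrt{\lambda_j})$ and gives
\begin{align}
C_{\rm und}=2\log\sum_j\sqrt{\lambda_j}.
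\end{align}
The BS mutual information of pure-state and amplitude-damping channels also appears, as a simulation cost, in Ref.~\cite{RLBT}. Here the entanglement-assisted capacity is the Shannon entropy $H(\lambda)$. Take $\lambda_0=1-d^{-1/2}$ and all other entries equal. As $d\to\infty$, we have $H(\lambda)\to0$, whereas $C_{\rm und}\ge\log[(d-1)/\sqrt d]\to\infty$.

\subsection{Dephasing channels}

Finally, the argument of Ref.~\cite{BRT} shows that the regularization cannot always be dropped. Let $U\ket x=\ket x\ket{e_x}$ for $x\in\{0,1\}$, with $0<|\langle e_0|e_1\rangle|<1$, and let $\rho=\op00$. Then $\omega=\op{e_0}{e_0}$ and $G_\sigma=\sum_x(\sigma^{-1})_{xx}\op{e_x}{e_x}$. Diagonal $\sigma$ suffice because $(\sigma^{-1})_{xx}\ge1/\sigma_{xx}$. The objective diverges as either diagonal entry vanishes, so it has a minimizer $\sigma>0$.

The derivative of $\ln G$ in the direction $X$ is $\int\beta(t)G^{-(1+it)/2}XG^{-(1-it)/2}dt$, where $\beta(t)=\frac\pi2(1+\cosh\pi t)^{-1}$ is a probability density~\cite{SBT}. Stationarity, with the Lagrange multiplier fixed by homogeneity, gives
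\begin{align}
\int\beta(t)z(t)\,dt=1,\qquad z(t)=\sigma_{00}^{-2}\bigl|\bra{e_0}G_\sigma^{-(1+it)/2}\ket{e_0}\bigr|^2.
\end{align}
If $\sigma\otimes\sigma$ were optimal for two copies, we would likewise have $\int\beta z^2=1$. Then $z$ would be constant, which forces $\ket{e_0}$ to be an eigenvector of $G_\sigma$. But $G_\sigma\ket{e_0}=\ket{e_0}/\sigma_{00}+\langle e_1|e_0\rangle\ket{e_1}/\sigma_{11}$ is not parallel to $\ket{e_0}$. Therefore $\hI^\infty(\omega)\le\frac12\hI(\omega^{\otimes2})<\hI(\omega)$.

\end{document}
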